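\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\R^n}
\newcommand{\Ia}{\{1,\dots,\alpha\}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\normi}[1]{\Vert #1\Vert_i}
\newcommand{\normmax}[1]{\Vert #1\Vert_\infty}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\epf}{\hfill\rule{0.5em}{0.5em}\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{\uppercase{Synchronous block iterations for nonlinear fixed point
problems: a counterexample and a short convergence proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{footnotesize}
Addou and Benahmed stated a convergence theorem for synchronous block
iterations of an operator that is firmly nonexpansive in the Euclidean norm
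and nonexpansive in the maximum norm. We show that the theorem is false,
already for a linear operator in $\R^2$. We then give a short proof of its
conclusion under one stronger requirement: with $\alpha$ blocks, infinitely
many time intervals of some fixed length must contain $\alpha$ updates of the
whole vector. The number $\alpha$ cannot be lowered. For gradient operators
the original hypotheses are sufficient.
\end{footnotesize}
\end{abstract}

\section{Introduction.}\label{int}
The starting point of this note is the main theorem of Addou and Benahmed
\cite[Theorem 2]{AB}, a nonlinear counterpart of a result of Bahi
\cite{Bahi}. It asserts that the equation
\[
F(x^*)=x^*,\qquad F:\Rn\to\Rn,
\]
can be solved by updating arbitrary groups of blocks, provided that all the
blocks are updated together infinitely often. Our aim was a simpler proof of
this theorem. \emph{It cannot be proved at full strength, because it is
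false.} We prove a corrected version, which keeps the hypotheses on $F$ and
the conclusion, and changes only the hypothesis on the schedule. We know of
no earlier counterexample or correction.

The closest earlier method is that of Tseng, Bertsekas and Tsitsiklis
\cite{TBT} for partially asynchronous iterations. We borrow from them the
idea of following the set of coordinates at maximal distance from a nearest
fixed point. What we add is a direct derivation, from the hypotheses of
\cite{AB} and for blocks of any dimension, of the two properties that make
this set shrink. The counterexample uses longer and longer phases with
summable errors, a device familiar from the study of asynchronous iterations
(see \cite[Chapter 7]{BT}).

Section \ref{pre} recalls the algorithm and the statement of \cite{AB}, which
Section \ref{cex} disproves. Section \ref{con} proves the corrected theorem,
using no outside result, and treats gradient operators. Section \ref{app}
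draws the consequences for proximal mappings.

\section{Preliminaries on synchronous algorithms.}\label{pre}
A vector of $\Rn=\prod_{i=1}^\alpha\R^{n_i}$ is written in blocks as
$x=(x_1,\dots,x_\alpha)$. Each factor has an inner product
$\ip{\cdot,\cdot}_i$ with norm $\normi{\cdot}$, and we put
\[
\ip{x,y}=\sum_{i=1}^\alpha\ip{x_i,y_i}_i,\qquad
\norm{x}=\ip{x,x}^{1/2},\qquad
\normmax{x}=\max_{1\le i\le\alpha}\normi{x_i}.
\]
For $J\subseteq\Ia$, let $P_J$ be the projection that keeps the blocks
indexed by $J$ and sets the others to zero. The map
\[
F^J(x)=x+P_J(F(x)-x)
\]
replaces $x_i$ by $F_i(x)$ for each $i\in J$. Given $x^0\in\Rn$ and a
schedule $\{J(p)\}_{p\in\N}$ of nonempty subsets of $\Ia$, the parallel
synchronous algorithm is
\begin{equation}\label{alg}
x^{p+1}=F^{J(p)}(x^p),\qquad p=0,1,\dots
\end{equation}
Step $p$ is called \emph{full} if $J(p)=\Ia$. The Jacobi algorithm is the
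case in which every step is full. The hypotheses of \cite{AB} are:
\begin{enumerate}
\item[$(h_0)$] infinitely many steps are full;
\item[$(h_1)$] the set $X^*$ of fixed points of $F$ is not empty;
\item[$(h_2)$] $\normmax{F(x)-F(y)}\le\normmax{x-y}$ for all $x,y\in\Rn$;
\item[$(h_3)$] $\norm{F(x)-F(y)}^2\le\ip{F(x)-F(y),x-y}$ for all $x,y\in\Rn$.
\end{enumerate}
Theorem 2 of \cite{AB} claims that $(h_0)$--$(h_3)$ imply the convergence of
(\ref{alg}) to a point of $X^*$.

Each block of $F^J(x)-F^J(y)$ is a block of $x-y$ or of $F(x)-F(y)$. Hence
$(h_2)$ gives
\begin{equation}\label{ne}
\normmax{F^J(x)-F^J(y)}\le\normmax{x-y}.
\end{equation}
Every $F^J$ fixes the points of $X^*$. Under $(h_1)$ and $(h_2)$ we therefore
have, as already observed in \cite{AB},
\begin{equation}\label{fejer}
\normmax{x^{p+1}-u}\le\normmax{x^p-u}\qquad(u\in X^*,\ p\in\N).
\end{equation}
Thus $\{x^p\}$ is bounded, and \emph{it converges to a fixed point as soon as
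one of its cluster points is a fixed point}.

\section{A counterexample.}\label{cex}
\begin{theorem}\label{false}
Let $n=\alpha\ge2$, with blocks of dimension one. There are a linear operator
$F$, a starting point and a schedule satisfying $(h_0)$--$(h_3)$ for which
(\ref{alg}) does not converge. The schedule contains infinitely many runs of
$\alpha-1$ consecutive full steps.
\end{theorem}
\pf
\begin{enumerate}[(i)]
\item \emph{The operator.} Put
\[
Rx=(-x_\alpha,x_1,\dots,x_{\alpha-1}),\qquad F(x)=\tfrac12(x+Rx).
\]
We have $F(0)=0$, and $R$ is a linear isometry for both norms. This gives
$(h_1)$ and $(h_2)$. By linearity, $(h_3)$ follows from
\[
\ip{F(x),x}-\norm{F(x)}^2=\tfrac14\ip{x+Rx,x-Rx}=0.
\]

\item \emph{The schedule.} It consists of rounds $m=1,2,\dots$. Let
$N_m=m+\alpha+1$. Round $m$ begins with $\alpha-1$ full steps. It then makes
$N_m$ steps with $J=\{1\}$, then $N_m$ steps with $J=\{2\}$, and so on up to
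$J=\{\alpha\}$. In particular $(h_0)$ holds. Let $G_m$ be the linear map
performed by round $m$. By (\ref{ne}), it is nonexpansive for
$\normmax{\cdot}$.

\item \emph{One round nearly reverses $v=(1,\dots,1)$.} Run round $m$ from
$v$. All coordinates stay in $[-1,1]$. By induction, after $j\le\alpha-1$
full steps the coordinates of index greater than $j$ are still $1$. So
$x_\alpha=1$ at the end of the full steps.

A step with $J=\{i\}$ leaves $(Rx)_i$ unchanged and halves $x_i-(Rx)_i$.
Consequently $y=G_mv$ satisfies
\[
|y_1+1|\le2^{1-N_m},\qquad
|y_i-y_{i-1}|\le2^{1-N_m}\quad(2\le i\le\alpha).
\]
Since $\alpha\le2^{\alpha-1}$, we obtain
$\normmax{G_mv+v}\le\alpha2^{1-N_m}\le2^{-m-1}$.

\item \emph{Divergence.} Take $x^0=\xi^0=v$, and let $\xi^m=G_m\xi^{m-1}$ be
the iterate at the end of round $m$. As $G_m$ is linear and nonexpansive,
\[
\normmax{\xi^m-(-1)^mv}\le\normmax{\xi^{m-1}-(-1)^{m-1}v}+\normmax{G_mv+v}.
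\]
Summing gives $\normmax{\xi^m-(-1)^mv}\le\frac12$ for all $m$. The first
coordinate of $\xi^m$ is thus at least $\frac12$ for even $m$, and at most
$-\frac12$ for odd $m$. \epf
\end{enumerate}

\begin{remark}
Step (ii) of the proof in \cite{AB} infers the convergence of $\norm{x^p-u}$
from that of $\normmax{x^p-u}$. This is the invalid step. In our example with
$\alpha=2$ and $u=0$, the sequence $\normmax{x^p}$ decreases to a limit at
least $\frac12$, while every full step divides $\norm{x^p}$ by $\sqrt2$. The
extension to bounded delays in \cite[Theorem 3.1]{Ben} includes the case of
zero delay, so it is false too.
\end{remark}

\section{Convergence of the general algorithm.}\label{con}
We replace $(h_0)$ by the following hypothesis.
\begin{enumerate}
\item[$(h_0^*)$] There is an integer $L$ such that, for infinitely many $q$,
at least $\alpha$ of the steps $q,q+1,\dots,q+L-1$ are full.
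\end{enumerate}

\begin{theorem}\label{main}
Suppose $(h_0^*)$, $(h_1)$, $(h_2)$ and $(h_3)$. Then, for every $x^0\in\Rn$,
the algorithm (\ref{alg}) converges to a fixed point of $F$.
\end{theorem}
\pf
The set $X^*$ is closed and nonempty. Put
$d(x)=\min_{u\in X^*}\normmax{x-u}$. By (\ref{fejer}), $d(x^p)$ decreases to
some $r\ge0$. If $r=0$, every cluster point is a fixed point and we are done.
Suppose that $r>0$.
\begin{enumerate}[(i)]
\item \emph{Passage to the limit.} There are finitely many lists of $L$
subsets of $\Ia$, and $\{x^p\}$ is bounded. So, along a subsequence of the
times $q$ in $(h_0^*)$, the list $J(q),\dots,J(q+L-1)$ is a fixed list
$J_0,\dots,J_{L-1}$, and $x^q$ tends to some $z^0$. By continuity $x^{q+j}$
tends to $z^j$ for $0\le j\le L$, where $z^{j+1}=F^{J_j}(z^j)$. Hence
$d(z^j)=r$.

Translate and rescale so that $r=1$ and $0$ is a fixed point nearest to
$z^0$. This preserves $(h_2)$, $(h_3)$ and the block updates. By (\ref{ne}),
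\[
1=d(z^j)\le\normmax{z^j}\le\normmax{z^0}=1.
\]
Write $E(x)=\{i:\normi{x_i}=1\}$. Every $E(z^j)$ is nonempty. In (ii) and
(iii), $x$ is any one of the $z^j$, so that $\normmax{x}=d(x)=1$.

\item \emph{We have $E(F(x))\subseteq E(x)$.} Let $i\in E(F(x))$, and put
\[
t=1-\normi{x_i},\qquad e=P_{\{i\}}F(x),\qquad a=x+te.
\]
Then $\normmax{a}\le1$. For $0<\varepsilon<1$ let $b=(1-\varepsilon)a$ and
$D=F(x)-F(b)$. By $(h_2)$, $\normmax{F(b)}\le1-\varepsilon$, so
$\ip{D,e}\ge\varepsilon$. Since $x-b=\varepsilon a-te$, hypothesis $(h_3)$
gives
\[
t\varepsilon\le t\ip{D,e}\le\varepsilon\ip{D,a}-\norm{D}^2
\le\tfrac14\varepsilon^2\norm{a}^2 .
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get $t=0$, that
is, $i\in E(x)$.

\item \emph{The inclusion is strict.} Suppose that $E(F(x))=E(x)=E$. Choose
$0<\varepsilon<1$ with $\normi{x_i}\le1-\varepsilon$ for all $i\notin E$, and
put $w=\varepsilon P_Ex$. Then $\normmax{x-w}=1-\varepsilon$, so $(h_2)$
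gives
\[
\normi{F_i(w)}\ge\normi{F_i(x)}-(1-\varepsilon)=\varepsilon=\normi{w_i}
\qquad(i\in E).
\]
The other blocks of $w$ vanish, whence $\norm{F(w)}\ge\norm{w}$. Now $(h_3)$,
applied to $w$ and $0$, yields
\[
\norm{F(w)-w}^2=\norm{F(w)}^2-2\ip{F(w),w}+\norm{w}^2
\le\norm{w}^2-\norm{F(w)}^2\le0 .
\]
So $w\in X^*$ and $d(x)\le1-\varepsilon$, contrary to $d(x)=1$.

\item \emph{Counting.} Each block of $z^{j+1}$ is the corresponding block of
$z^j$ or of $F(z^j)$. By (ii), $E(z^{j+1})\subseteq E(z^j)$. By (iii), an
index is lost at each of the full steps, of which there are at least
$\alpha$. Thus $E(z^L)$ is empty, contradicting (i). \epf
\end{enumerate}

\begin{corollary}\label{gaps}
Under $(h_0)$--$(h_3)$, the algorithm converges to a fixed point in each of
the following cases:
\begin{enumerate}[(a)]
\item the gaps between successive full steps are bounded;
\item there are infinitely many runs of $\alpha$ consecutive full steps,
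however far apart.
\end{enumerate}
\end{corollary}
\pf
Hypothesis $(h_0^*)$ holds with $L=\alpha B$ in case (a), where $B$ bounds
the gaps, and with $L=\alpha$ in case (b).
\epf

\begin{remark}
Theorem \ref{false} shows that, for every $\alpha\ge2$, the number $\alpha$
in $(h_0^*)$ or in (b) cannot be replaced by $\alpha-1$. Nor can the bound
$L$ be dropped, since $(h_0^*)$ would then reduce to $(h_0)$. We do not claim
that $(h_0^*)$ is necessary for the convergence of an individual schedule.
\end{remark}

One may instead keep $(h_0)$ and restrict the operator. The proof is then the
usual descent argument for block gradient methods (see \cite[Chapter 3]{BT}).

\begin{theorem}\label{grad}
Suppose $(h_0)$--$(h_3)$, and suppose that $F=\nabla\psi$ for a
differentiable function $\psi:\Rn\to\R$. Then (\ref{alg}) converges to a
fixed point of $F$.
\end{theorem}
\pf
By $(h_3)$, $\nabla\psi$ is monotone, so $\psi$ is convex. Put
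$\varphi(x)=\frac12\norm{x}^2-\psi(x)$ and
$s^p=x^{p+1}-x^p=P_{J(p)}(F(x^p)-x^p)$. Convexity gives
\[
\varphi(x^{p+1})-\varphi(x^p)\le\ip{x^p-F(x^p),s^p}+\tfrac12\norm{s^p}^2
=-\tfrac12\norm{s^p}^2 .
\]
The continuous function $\varphi$ is bounded on the bounded sequence
$\{x^p\}$, so $s^p\to0$. At a full step $s^p=F(x^p)-x^p$. Any cluster point
of $\{x^p\}$ along the full steps is therefore a fixed point, and
(\ref{fejer}) concludes the proof.
\epf

\begin{remark}
The counterexample does not affect the Jacobi algorithm
\cite[Corollary 3]{AB}, which is the only case used in the applications of
that paper. There $(h_3)$ makes $\norm{x^p-u}$ itself nonincreasing, so the
disputed step is not needed.
\end{remark}

\section{Applications.}\label{app}
\subsection{Zeros of maximal monotone operators.}
If $T$ is maximal monotone on $\Rn$, then $F=(I+T)^{-1}$ is single-valued and
defined everywhere, it satisfies $(h_3)$, and its fixed points are the zeros
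of $T$ (Rockafellar \cite{R76}). Theorem \ref{main} gives the following.

\begin{corollary}\label{mm}
Suppose that $T$ has a zero and that $F=(I+T)^{-1}$ satisfies $(h_2)$. Under
$(h_0^*)$, the algorithm (\ref{alg}) converges to a zero of $T$.
\end{corollary}

\subsection{Minimization.}
If $f$ is proper, convex and lower semicontinuous, then $\partial f$ is
maximal monotone, its zeros are the minimizers of $f$, and
$(I+\partial f)^{-1}$ is the gradient of a differentiable function (Moreau;
see \cite[Theorem 31.5 and Corollary 31.5.2]{R70}). So Theorem \ref{grad}
applies.

\begin{corollary}\label{min}
Suppose that $f$ has a minimizer and that $F=(I+\partial f)^{-1}$ satisfies
$(h_2)$. Under $(h_0)$, the algorithm (\ref{alg}) converges to a minimizer
of $f$.
\end{corollary}

\subsection{Saddle points.}
Here $(h_0)$ is no longer enough. The monotone operator associated with the
saddle function $(x_1,x_2)\mapsto x_1x_2$ is $Tx=(x_2,-x_1)=-Rx$, with $R$ as
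in Section \ref{cex} for $\alpha=2$. Since $R^2=-I$, we have
$(I+T)^{-1}=\frac12(I+R)$, which is the operator of Theorem \ref{false}. Thus
$(h_0^*)$ cannot be weakened to $(h_0)$ in Corollary \ref{mm}, even for a
bilinear saddle point problem.

\end{document}
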